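# A short proof of the strong convexity of the entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Lewis showed that, on $L_1$ of a finite measure space, the entropy $I(x)=\int x\log x$ is strongly convex. The main point is the Kadec property: if $y_n\to\bar y$ weakly and $I(y_n)\to I(\bar y)<+\infty$, then $y_n\to\bar y$ in norm. A short proof of their theorem is given. It rests on the fact that replacing two functions by their maximum and minimum changes neither their sum nor the sum of their entropies. No inequality of Pinsker type and no approximation of $\bar y$ is needed. The $L_1$ convergence of best entropy estimates follows whenever the limiting moment problem has finite value.

**Key words.** entropy, Kadec property, strict convexity, weak compactness, moment problem

**AMS subject classifications.** primary 46E30, 49J45; secondary 28A20, 90C25

## 1. Introduction

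Throughout, $(S,\mu)$ is a finite measure space and $L_1:=L_1(S,\mu)$. Put $\phi(u):=u\log u$ for $u>0$, $\phi(0):=0$, and $\phi(u):=+\infty$ for $u<0$. The (negative) Boltzmann–Shannon entropy is

$$I(x):=\int_S\phi(x(s))\,d\mu(s),\qquad x\in L_1. \tag{1}$$

Given functions $a_i\in L_\infty(S,\mu)$ and real numbers $b_i$, regarded as the moments of an unknown density, the $n$th *best entropy estimate* $x_n$ is the solution of

$$(\mathrm P_n)\qquad\begin{cases}\text{minimize}& I(x)\\ \text{subject to}& \int xa_i=b_i,\quad i=1,\dots,n,\\ &0\le x\in L_1.\end{cases}$$

The problem with all the constraints $i=1,2,\dots$ is denoted $(\mathrm P_\infty)$.

Weak-star convergence of these estimates was studied in [11], and weak convergence in [5]. In [6], Borwein and Lewis obtained norm convergence whenever $(\mathrm P_\infty)$ has finite value (see also [12] for other entropies). They deduced it from their main theorem [6, Thm. 2.7], that $I$ is strongly convex in the sense of Definition 2.1 below. Our purpose is to simplify the proof of that theorem.

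Several proofs of its essential part, the Kadec property, are known. The one in [6] normalizes the masses, approximates the limit by densities with bounded logarithm, applies Pinsker's inequality, and takes a double limit. The method of [7], extended in [8], uses Fréchet differentiability of the conjugate functional on suitable subsets of $S$ and estimates the remainder separately. As noted in [8, §6], one may also quote a theorem of Visintin [14]. The work then lies in his extreme point criterion for norm convergence, which has further proofs by Young measures and by Komlós' theorem [2], [3].

The shortest earlier route known to us is the familiar midpoint argument (compare [9]). Lower semicontinuity shows that $I(y_n)+I(\bar y)-2I((y_n+\bar y)/2)\to0$. A second step must then turn this convexity gap into a distance. That step requires either an inequality of Pinsker type, or a pointwise analysis of the gap followed by the theorem of Scheffé or Vitali.

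We remove the second step by using the maximum and minimum of $y_n$ and $\bar y$ in place of their midpoint. The distance $\|y_n-\bar y\|_1$ is a continuous *linear* functional of this pair, so it is enough to find the weak limit of the pair, and strict convexity identifies that limit at once. The only other facts we need about $I$ are lower semicontinuity, a lower bound, and weak compactness of the level sets, which any proof of the full theorem provides.

The ingredients have antecedents. The closest, as we recall that literature, is the truncation device of [14] and [1], where a sequence is split according to size and extremality identifies the weak limits of the pieces. Here we split according to sign and work with the functional itself. Showing that a weak limit of $|y_n-\bar y|$ vanishes is also the strategy of [4, Thm. 2.3], where an oscillation criterion is used. Identity (2) below is the standard valuation property of integral functionals (see [13]). We have not found the resulting argument in the literature.

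Section 2 proves the theorem and §3 applies it to the moment problem. The argument is qualitative. We do not treat the error bounds and uniform convergence obtained under additional hypotheses in [6, §§4–5].

## 2. Strong convexity of the entropy

The terminology is that of [6].

**Definition 2.1.** Let $X$ be a normed space and $f:X\to(-\infty,+\infty]$.

(a) We call $f$ *Kadec* if $y_n\to\bar y$ weakly and $f(y_n)\to f(\bar y)<+\infty$ together imply $\|y_n-\bar y\|\to0$.

(b) We call $f$ *strongly convex* if it is Kadec, lower semicontinuous, convex, strictly convex on its domain $\{f<+\infty\}$, and its level sets $\{f\le\alpha\}$, $\alpha\in\mathbb R$, are weakly compact.

We use three textbook facts.

- A norm closed convex set is weakly closed.
- A sequence in a compact space has a cluster point, and converges to it if there is no other.
- (Dunford–Pettis; see [10].) A set $C\subset L_1$ is relatively weakly compact if and only if it is uniformly integrable, meaning that $\sup_{x\in C}\int_{\{|x|>M\}}|x|\to0$ as $M\to\infty$.

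The theorem needs only the "if" part of the last fact, which is proved in Note (1) below. We start with the routine properties of $I$.

**Lemma 2.2.** *The entropy $I$ is bounded below, convex, strictly convex on its domain, and weakly lower semicontinuous. Its level sets are weakly compact.*

*Proof.* Since $\phi\ge-1/e$, the integral (1) is well defined and $I\ge-\mu(S)/e$. Convexity and strict convexity follow by integrating the corresponding inequalities for $\phi$.

Let $C:=\{I\le\alpha\}$. A norm convergent sequence in $C$ has a subsequence converging almost everywhere. As $\phi$ is lower semicontinuous and bounded below, Fatou's lemma puts the limit in $C$. So $C$ is closed and convex, hence weakly closed, and $I$ is weakly lower semicontinuous.

Each $x\in C$ is nonnegative, and for $M>1$,

$$(\log M)\int_{\{x>M\}}x\;\le\;\int_S\Big(\phi(x)+\frac1e\Big)\;\le\;\alpha+\frac{\mu(S)}e .$$

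Thus the weakly closed set $C$ is uniformly integrable, and so weakly compact. □

**Theorem 2.3** (Borwein–Lewis). *The entropy $I$ is strongly convex on $L_1$.*

*Proof.* By Lemma 2.2, only the Kadec property remains. Let $y_n\to\bar y$ weakly, with $I(y_n)\to I(\bar y)<+\infty$, and put

$$u_n:=\max\{y_n,\bar y\},\qquad v_n:=\min\{y_n,\bar y\}.$$

At each point of $S$ the values of $u_n,v_n$ are those of $y_n,\bar y$ in some order. Hence

$$u_n+v_n=y_n+\bar y,\qquad I(u_n)+I(v_n)=I(y_n)+I(\bar y). \tag{2}$$

Since $I$ is bounded below, (2) shows that the $u_n$ eventually lie in a single level set, which is weakly compact.

Let $\bar y+h$ be any weak cluster point of $(u_n)$. Along a subnet we have $u_n\to\bar y+h$ weakly, and so $v_n\to\bar y-h$ weakly, by (2). Weak lower semicontinuity and (2) give

$$I(\bar y+h)+I(\bar y-h)\le 2I(\bar y),$$

and strict convexity forces $h=0$. Therefore the whole sequence $u_n$ converges weakly to $\bar y$, and by (2) so does $v_n$. Testing against the constant function $1$ yields

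$$\|y_n-\bar y\|_1=\int(u_n-v_n)\to0.\qquad\square$$

*Notes.* (1) Here is the standard proof, going back to Grothendieck, of the compactness criterion used in Lemma 2.2. The set $K_M:=\{x: |x|\le M\text{ a.e.}\}$ is weakly compact in the Hilbert space $L_2$, and hence in $L_1$. Let $B$ be the closed unit ball of the bidual $L_1^{**}$. If $C$ is uniformly integrable, then $C\subset K_M+\varepsilon_MB$ for large $M$, with $\varepsilon_M\to0$. These sums are weak-star compact. So the weak-star closure of $C$ is compact and lies within $\varepsilon_M$ of $L_1$ for all large $M$. It therefore lies in $L_1$, where the weak-star topology of the bidual is the weak topology.

(2) The proof of Theorem 2.3 applies without change to nets $(y_n)$.

(3) If also $0\le y_n\le M$ almost everywhere, then $0\le\bar y\le M$, and for $1\le p<+\infty$,

$$\|y_n-\bar y\|_p^p\le M^{p-1}\|y_n-\bar y\|_1\to0. \tag{3}$$

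This recovers [6, Thm. 2.8].

(4) The same argument gives Visintin's result in the form quoted in [8, Fact 6.1]. It states that if $\psi:\mathbb R^d\to(-\infty,+\infty]$ is proper, lower semicontinuous, convex, and strictly convex on its domain, then $x\mapsto\int\psi(x)$ is Kadec on $L_1(S,\mu;\mathbb R^d)$.

Indeed, after subtracting an affine minorant we may assume $\psi\ge0$. The functional is then strictly convex on its domain and weakly lower semicontinuous, as in Lemma 2.2. Fix a coordinate $j$. Put $(u_n,v_n):=(y_n,\bar y)$ where $y_{n,j}>\bar y_j$, and $(u_n,v_n):=(\bar y,y_n)$ elsewhere, so that (2) holds for this functional. The weakly convergent sequence $(y_n)$ is uniformly integrable, and hence so is $(u_n)$. This supplies the compactness. As before, $u_n$ and $v_n$ converge weakly to $\bar y$, and $\|y_{n,j}-\bar y_j\|_1=\int(u_{n,j}-v_{n,j})\to0$.

## 3. Convergence of the estimates

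We now derive [6, Cor. 3.3]. The deduction is the usual compactness argument of [5] and [6], written out in full. Let $V_n$ and $V_\infty$ be the values of $(\mathrm P_n)$ and $(\mathrm P_\infty)$, with $\inf\emptyset=+\infty$.

**Corollary 3.1.** *The values $V_n$ increase to $V_\infty$, whether or not it is finite. If $V_\infty<+\infty$, then $(\mathrm P_n)$ and $(\mathrm P_\infty)$ have unique solutions $x_n$ and $x_\infty$, and $\|x_n-x_\infty\|_1\to0$.*

*Proof.* The feasible sets $F_n$ are convex, weakly closed, and decreasing, and their intersection is the feasible set of $(\mathrm P_\infty)$. So $V_n$ increases to some $V\le V_\infty$. If $V=+\infty$ there is nothing more to prove, so let $V$ be finite.

By Lemma 2.2, $I$ attains its minimum on the nonempty weakly compact set $F_n\cap\{I\le V+1\}$. Thus $(\mathrm P_n)$ has a solution $x_n$, which is unique by strict convexity.

All the $x_n$ lie in the weakly compact set $\{I\le V\}$. Any weak cluster point $x$ belongs to every $F_n$, so

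$$V_\infty\le I(x)\le V\le V_\infty .$$

Hence $V=V_\infty$, and $x$ is the solution $x_\infty$ of $(\mathrm P_\infty)$, again unique by strict convexity. It follows that $x_n\to x_\infty$ weakly and $I(x_n)\to I(x_\infty)$. Theorem 2.3 gives convergence in norm. □

*Notes.* (1) Suppose that $\bar x$ is the only nonnegative integrable function with moments $b_1,b_2,\dots$, and that $I(\bar x)<+\infty$. Then $x_\infty=\bar x$, so the estimates converge to $\bar x$ in $L_1$ norm.

(2) For a constant $K>0$, let $J(x):=I(x)+I(K-x)$. This function satisfies (2) and has all the properties in Lemma 2.2. In particular, its level sets are weakly closed subsets of level sets of $I$. So the proofs of Theorem 2.3 and Corollary 3.1 apply with $J$ in place of $I$. When the limiting problem has finite value, the solutions lie between $0$ and $K$, and (3) gives convergence in $L_p$ for $1\le p<+\infty$. This recovers [6, Thm. 3.5].
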